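# Near-Optimality in Vertiport Planning: A Direct Proof of the Corrected Adaptive Discretization Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition***: Wang, Jacquillat, and Vaze (2022) design vertiport networks through discretized relaxations of a nonconvex program. Their Theorem 1 turns an optimal relaxed solution into an $\varepsilon$-optimal plan when every traffic share is within $K\varepsilon$ of the left endpoint of its cell. ***Academic/practical relevance***: The exactness of their algorithm rests on this theorem. ***Methodology***: We prove it with one chain of inequalities, without lemmas, case distinctions, or smoothness assumptions. ***Results***: One may take $1/K$ to be the revenue of the entire market. The printed statement needs two adjustments, and we show that it can fail without either: the cell must be one that the relaxed model can select, and the recovered share must be capped by the planned passenger flow. When the cap changes nothing, our conclusion is the printed one. For a fixed instance whose relaxed models attain their optima, midpoint refinement reaches an $\varepsilon$-optimal plan in $O(1/\varepsilon)$ iterations. ***Managerial implications***: Solving one relaxed model yields both a feasible plan and a monetary bound on its suboptimality.

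**Keywords:** vertiport planning • adaptive discretization • optimality guarantees

## 1. Introduction

An air taxi operator must choose its landing sites before it carries any passengers. That choice determines trip times, which in turn determine how many travelers fly. Wang et al. (2022) model this dependence with an S-shaped demand curve and obtain a nonconvex mixed-integer program. They solve it by dividing the range of each traffic share into cells and refining the cells near the current solutions.

Their main result, Theorem 1, explains why local refinement is enough. Let $(\alpha^R,\tilde\tau^R,u^R)$ be an optimal solution of the relaxed model, listing traffic shares, levels of service, and all other decisions. Let $f$ be the demand function. The theorem asserts that, for some $K>0$, if each share exceeds the left endpoint of its cell by at most $K\varepsilon$, then $(f(\tilde\tau^R),\tilde\tau^R,u^R)$ is feasible and within $\varepsilon$ of the global optimum. This note asks how little is needed to prove that guarantee.

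The first contribution is a one-paragraph proof (Section 4.2). A traffic share has only two upper bounds, demand and planned flow, and the left endpoint of the selected cell already satisfies both. Restoring feasibility therefore costs at most the revenue earned above that endpoint. The resulting constant $K$ is explicit and does not depend on $\varepsilon$, the grid, the solution, or the demand curve.

The second contribution is to settle the exact statement (Section 5). Read literally, the printed theorem is false. The shares $f(\tilde\tau^R)$ may exceed the flows planned in $u^R$, and a share lying on a breakpoint may be assigned to the wrong cell. We therefore cap the shares at the planned flows and use a cell that the relaxed model can select. The cap leaves the printed triple unchanged whenever that triple is feasible.

The third contribution is an explicit iteration bound for midpoint refinement, valid when each relaxed model attains its optimum (Section 4.3). The proof of the main theorem uses neither of these last two contributions.

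## 2. Literature Review

One line of research solves difficult problems by refining a relaxation around its current solution. Boland et al. (2017) do so for service network design, and Nagarajan et al. (2019) for multilinear programs. Burlacu et al. (2020) establish convergence for continuous nonlinearities on bounded domains. Chen et al. (2025) extend the scheme of Wang et al. (2022) to piecewise linear approximations in drone logistics, with finite convergence. These results concern other models and other relaxations.

A second line supplies the elementary ideas used here. Moving downward to regain feasibility is basic to monotonic optimization (Tuy 2000). Adding up coordinatewise rounding losses is familiar from knapsack approximation (Ibarra and Kim 1975). Proving termination by showing that successive points stay apart is standard for cutting-plane methods (Kelley 1960).

The closest argument is the one that Wang et al. (2022) give for their Remark 2, the generic principle behind their Theorem 1. It chooses a maximizer and a feasible point in one cell of a partition of the whole decision space. It then compares the two through a Lipschitz constant and the diameter of the cell. We borrow its overall plan, which is to measure a feasible point against the relaxed optimum. Our proof is simpler in three respects: (i) it needs no auxiliary maximizer, (ii) its feasible point is given by a formula, and (iii) a componentwise inequality replaces the Lipschitz and diameter estimates. It also applies directly to the relaxed model of their Theorem 1, in which only the shares are discretized.

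This comparison is with the argument in the published article. The online appendices of Wang et al. (2022) and Chen et al. (2025) were not available to us, so we cannot compare line by line with the proofs given there.

## 3. Background and Assumptions

We write (W$n$) for Equation ($n$) of Wang et al. (2022). Origin-destination pairs $(o,d)$ are indexed by $k=1,\dots,m$. Inequalities and minima between vectors are componentwise.

The share $\alpha_k\in[0,1]$ occurs in three places in their model:

- It earns revenue $c_k\alpha_k$ in the objective (W26), where $c_k=p_{od}D_{od}\ge0$ is fare times total demand.
- It is at most the planned flow $s_k(u)=\sum_{i,j}\pi_{o,i,j,d}$, by (W8).
- It is at most the demand $f_k(\tilde\tau_k)$, by (W25).

Let $\mathcal X$ be the set of pairs $(\tilde\tau,u)$ that satisfy all remaining constraints, and let $C(u)$ be the total cost. The model is

$$[M^*]\qquad \max\quad \Pi(\alpha,u)=c^\top\alpha-C(u) \tag{1}$$

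$$\text{s.t.}\quad (\tilde\tau,u)\in\mathcal X,\qquad 0\le\alpha\le s(u), \tag{2}$$

$$\alpha\le f(\tilde\tau). \tag{3}$$

Wang et al. abbreviate this model as (W29)–(W32), where the flow constraint is absorbed into a matrix equation. We keep it visible as an inequality.

Our standing assumptions are that $c\ge0$ and that each $f_k$ takes values in $[0,1]$. The set $\mathcal X$ and the functions $C$ and $s$ are arbitrary.

## 4. Adaptive Discretization Guarantee

### 4.1. Discretized Relaxed Model

For each $k$, fix breakpoints $0=A_k^1<\dots<A_k^{L_k+1}=1$, and call $[A_k^l,A_k^{l+1}]$ a *cell*. The relaxed model $[M_R]$ keeps (1) and (2). In place of (3), it requires that each $k$ have an index $l$ with

$$A_k^l\le\alpha_k\le A_k^{l+1}\qquad\text{and}\qquad A_k^l\le f_k(\tilde\tau_k). \tag{4}$$

We call a cell *active* for a solution if it satisfies (4).

This is the model (W37)–(W40). There, binary variables select $l$, and the last inequality is written $f_k^{-1}(A_k^l)\le\tilde\tau_k$. The two forms agree because both demand functions are strictly increasing. The distributionally robust one is $1-1/(1+t^2)$ for $t\ge0$. The logit one is $1/(1+\kappa_ke^{-bt})$ for real $t$, with $\kappa_k,b>0$ and the convention $f_k^{-1}(0)=-\infty$. In particular, the cell selected by the binary variables is always active.

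### 4.2. Main Result

**Theorem 1** (Wang et al. 2022, Theorem 1, corrected). *Fix $K>0$ with $K\sum_kc_k\le1$, and let $\varepsilon>0$. Let $(\alpha^R,\tilde\tau^R,u^R)$ be any optimal solution of $[M_R]$. For each $k$, let $a_k$ be the left endpoint of an active cell. Put*

$$\hat\alpha=\min\{f(\tilde\tau^R),\,s(u^R)\}.$$

*If $\alpha_k^R-a_k\le K\varepsilon$ for all $k$, then $(\hat\alpha,\tilde\tau^R,u^R)$ is feasible for $[M^*]$ and within $\varepsilon$ of its global optimum. In particular, this holds for $(f(\tilde\tau^R),\tilde\tau^R,u^R)$ whenever $f(\tilde\tau^R)\le s(u^R)$.*

**Proof.** By (4) and (2), we have $a\le f(\tilde\tau^R)$ and $a\le\alpha^R\le s(u^R)$. Hence $\hat\alpha\ge a\ge0$, and $(\hat\alpha,\tilde\tau^R,u^R)$ satisfies (2) and (3). Any feasible solution $(\alpha,\tilde\tau,u)$ of $[M^*]$ is feasible for $[M_R]$, because a cell containing $\alpha_k$ has $A_k^l\le\alpha_k\le f_k(\tilde\tau_k)$. Optimality in $[M_R]$ and $c\ge0$ now give

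$$\Pi(\alpha,u)\;\le\;\Pi(\alpha^R,u^R)\;=\;\Pi(a,u^R)+c^\top(\alpha^R-a)\;\le\;\Pi(\hat\alpha,u^R)+\varepsilon.\qquad\square$$

**Remark 1.** The hypothesis enters only through the inequality $c^\top(\alpha^R-a)\le\varepsilon$. On any grid, therefore, the recovered plan is feasible and within $c^\top(\alpha^R-a)$ of the optimum. The proof is also unchanged if $[M_R]$ is strengthened by cuts that are valid for $[M^*]$.

### 4.3. Finite Convergence

Consider the following procedure, which uses the midpoint rule of Wang et al. (2022, Section 5.3).

1. Solve $[M_R]$, and define $a$ and $\hat\alpha$ as in Theorem 1.
2. If $c^\top(\alpha^R-a)\le\varepsilon$, return $(\hat\alpha,\tilde\tau^R,u^R)$.
3. Otherwise, add the breakpoint $(a_k+\alpha_k^R)/2$ for every $k$ with $\alpha_k^R>a_k$, and go to Step 1.

Step 3 may also add finitely many other breakpoints, such as those suggested by their conservative model. Breakpoints are never removed.

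Wang et al. state an $O(1/\varepsilon)$ iteration bound for plain bisection. The next result gives an explicit bound for the rule above. All propositions are proved in the appendix.

**Proposition 1.** *Let $K$ and $\varepsilon$ be as in Theorem 1. If every relaxed model encountered has an optimal solution, the procedure returns a feasible $\varepsilon$-optimal solution of $[M^*]$ after at most $1+2m/(K\varepsilon)$ solves.*

## 5. Insights on the Printed Statement

### 5.1. The Flow Cap

The condition $f(\tilde\tau^R)\le s(u^R)$ in Theorem 1 is Constraint (W8) evaluated at the printed triple, so that triple is infeasible without it. The condition is not automatic. Logit demand is always positive, so the condition fails as soon as one pair receives no flow. It can also fail when the hypothesis of the theorem holds for every $K$ and $\varepsilon$.

**Proposition 2.** *For either demand function, the vertiport model has an instance with the following property. On every grid, $[M_R]$ has an optimal solution with $\alpha^R=a=0$ for which $(f(\tilde\tau^R),\tilde\tau^R,u^R)$ is infeasible in $[M^*]$.*

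**Remark 2.** In the vertiport model, the cap can be traded for a tie-breaking rule. Suppose that demand is distributionally robust, or that it is logit and every $\hat\alpha_k$ is positive. Lower $\tilde\tau^R$ to $f^{-1}(\hat\alpha)$ by raising the corresponding trip-time variables. These variables carry no cost, and (W5) bounds them only from below. The same cells remain active because $a\le\hat\alpha$. We obtain another optimal solution of $[M_R]$, with the same network, flows, and shares, which satisfies $f(\tilde\tau)\le s(u)$. For this solution, Theorem 1 gives the printed conclusion verbatim.

### 5.2. The Cell and the Constant

A share lying on an interior breakpoint belongs to two cells, and the printed theorem allows either. In a feasible solution of $[M_R]$, the left cell is always active, because one of the two is active and the left one has the smaller left endpoint. Wang et al. use the left cell in their refinement rule, so it is presumably the one intended. An inactive cell gives no guarantee.

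**Proposition 3.** *Fix $c\ge0$ with $c\ne0$. Over the class of models (1)–(3) with this revenue vector, Theorem 1 fails (i) for every $K>1/\sum_kc_k$, and (ii) for every $K>0$ if inactive cells containing the shares are allowed.*

## 6. Conclusion

The guarantee for adaptive discretization follows from one observation: the left endpoints of active cells are feasible traffic shares. With the recovered shares capped at the planned flows, this gives the theorem of Wang et al. (2022) with $K=1/\sum_kc_k$, the largest constant valid across the class (1)–(3). The S-shape of the demand curve, which they use to accelerate their algorithm, plays no role in the guarantee.

## Appendix. Proofs of the Propositions

**Proof of Proposition 1.** The returned solution is feasible and $\varepsilon$-optimal by Remark 1.

If an iteration does not stop, then $\alpha_k^R-a_k>K\varepsilon$ for some $k$. Charge the iteration to one such $k$. The midpoint added for that $k$ is more than $K\varepsilon/2$ away from both ends of its cell, and hence from every earlier breakpoint for $k$. The midpoints charged to $k$, together with $0$ and $1$, are thus pairwise more than $K\varepsilon/2$ apart. So fewer than $2/(K\varepsilon)$ iterations are charged to $k$. Summing over $k$ and counting the final iteration gives the bound. $\square$

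**Proof of Proposition 2.** We use the notation of Wang et al. (2022, Section 4). Take one candidate site, flight time $t^f_{11}=0$, and nonnegative cost parameters. Let every construction cost $g_{1h}$ exceed $\sum_kc_k$. For distributionally robust demand, take all $\mu_{od}<1$.

Set $z,\Gamma,y,\pi,\alpha,\chi,\omega,\psi,\varphi,\xi,\nu$, and $\tau$ to zero. Let $\chi_{11}^+$ equal the positive constant in (W9), and set $\delta_{11}=(n-1)/\chi_{11}^+$. The constraints are then checked as follows:

- (W9) and (W10) hold with equality.
- (W12) holds because $t^g_{1d}-t^f_{11}-t^g_{1d}=0$.
- (W5), (W13), and (W27) hold because their constants $M$ are large.
- (W1) reads $0\le1$. Both sides vanish in every other constraint among (W1)–(W18) and (W28).
- The first cell is active for every pair.

This solution is therefore feasible for $[M_R]$, with profit zero and $\alpha^R=a=0$. It is also optimal. Building the vertiport costs more than any attainable revenue, and not building it forces $\alpha=0$ by (W3), (W7), and (W8).

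By (W25), $\tilde\tau^R_{od}=0$ under logit demand, and $\tilde\tau^R_{od}=(1-\mu_{od})/\sigma_{od}>0$ under distributionally robust demand. In both cases $f_k(\tilde\tau_k^R)>0=s_k(u^R)$, so the printed triple violates (W8). $\square$

**Proof of Proposition 3.** Let $0<\theta<1/2$. Take $C\equiv0$, $s_k\equiv1$, and $f_k(t)=t^2/(1+t^2)$. Let $\mathcal X$ impose only $0\le\tilde\tau_k\le f_k^{-1}(\theta)$, and use the breakpoints $0,1/2,1$ for every $k$. The optimum of $[M^*]$ is $\theta\sum_kc_k$.

Only the first cell can be active in $[M_R]$. Hence $\alpha_k^R=1/2$ and $\tilde\tau_k^R=0$ define an optimal relaxed solution. It has $a=\hat\alpha=0$, so the recovered plan falls short of the optimum by $\theta\sum_kc_k$.

For (i), take $\varepsilon=1/(2K)$, so that $\alpha_k^R-a_k=K\varepsilon$. Since $\varepsilon<\frac12\sum_kc_k$, the shortfall exceeds $\varepsilon$ when $\theta$ is close enough to $1/2$.

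For (ii), assign each share to the inactive cell $[1/2,1]$. Its distance from the left endpoint is zero, so the hypothesis holds for all $K$ and $\varepsilon$. The conclusion fails whenever $\varepsilon<\theta\sum_kc_k$. $\square$

## References

Boland N, Hewitt M, Marshall L, Savelsbergh M (2017) The continuous-time service network design problem. *Oper. Res.* 65(5):1303–1321.

Burlacu R, Geißler B, Schewe L (2020) Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. *Optim. Methods Software* 35(1):37–64.

Chen S, Wang K, Wu L, Qi W (2025) On coordinated drone-courier logistics for intra-city express services. Preprint, arXiv:2501.05200.

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22(4):463–468.

Kelley JE (1960) The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.* 8(4):703–712.

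Nagarajan H, Lu M, Wang S, Bent R, Sundar K (2019) An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs. *J. Global Optim.* 74(4):639–675.

Tuy H (2000) Monotonic optimization: Problems and solution approaches. *SIAM J. Optim.* 11(2):464–494.

Wang K, Jacquillat A, Vaze V (2022) Vertiport planning for urban aerial mobility: An adaptive discretization approach. *Manufacturing Service Oper. Management* 24(6):3215–3235.
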